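# Unsupervised Learning Under a Semiparametric Clusterwise Elliptical Distribution Without Localization: Efficient Estimation for Every Density Generator

Claude

*Autonomous unpublished manuscript*

## Abstract

An efficient estimator is constructed for the centers, common scatter matrix, and cluster probabilities of an elliptical mixture with an unspecified density generator. The existing efficiency theory for this model uses a localization condition that encodes the latent label of every observation. The present procedure uses only the unlabeled sample and is not told the number of clusters. Its first phase minimizes the norm of a family of bounded estimating functions, and its second phase takes one regularized Newton step. In every dimension $p\ge2$, for all distinct centers and every generator, the estimator is $\sqrt n$-consistent, asymptotically normal, and locally asymptotically minimax with the exact constant. No moment, smoothness, or separation condition is needed. Under finite Fisher information and mild support and tail conditions, its influence function is the efficient influence function of the unlabeled model. When clusters overlap, the bound for the cluster probabilities is strictly larger than the bound with observed labels. The procedure also selects the number of clusters consistently and yields a clustering rule whose error converges to the Bayes error.

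## 1 Introduction

Model-based clustering describes a population as a mixture of latent groups. Elliptical components allow correlated variables, and an unspecified density generator spares the analyst from choosing among normal, $t$, and other radial shapes. A basic question is how accurately the parameters of such a mixture can be estimated when no label is observed.

Teng, Fan, Chiang, Huang and Lim (2026), abbreviated TFCHL, study this model as the semiparametric clusterwise elliptical distribution (SCED), with applications to customer segmentation and diabetes research. Their main result, Theorem 2, gives asymptotic normality of two pseudo-likelihood estimators and semiparametric efficiency of one of them. It assumes a known number of clusters, eight moments, smoothness and positivity conditions, and a localization condition. The last confines the location parameter of each subject to a small neighborhood of the center of that subject's true cluster. As the authors point out, this condition cannot be imposed in practice. It determines all the labels, and the bound attained is the bound for labeled data. The extension by Teng, Fan, Chiang and Lim (2026) uses the same localization.

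This article proves an efficiency theorem for the unlabeled problem. The starting point is a distributional identity, indexed by the orthogonal group, that does not involve the generator. We show that the resulting moment conditions carry all the information about the finite-dimensional parameter, and we construct an estimator that extracts it.

Two lines of earlier work are relevant. The first concerns semiparametric mixtures. Bordes, Mottelet and Vandekerkhove (2006), Hunter, Wang and Hettmansperger (2007), and Butucea and Vandekerkhove (2014) treat univariate location mixtures of an unknown symmetric law. Our identity extends the reflection device of Hunter et al. to all orthogonal maps. Holzmann, Munk and Gneiting (2006) study identifiability of elliptical mixtures within specified generator families. Gassiat, Rousseau and Vernet (2018) estimate mixing weights efficiently under a different structure, conditional independence. Feng and Zhuang (2026) prove consistency of a generalized EM algorithm for the present model in high dimension, a regime we do not consider.

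The second line concerns moment restrictions. Our second phase is a one-step version of the regularized estimator of Carrasco and Florens (2000). Such estimators are efficient when the moment functions span the relevant score (Carrasco and Florens, 2014), and the main work here is to prove this spanning property. Deriving a minimax bound from nearby tractable distributions follows Chamberlain (1987).

The article makes four contributions: (1) a $\sqrt n$-consistent, asymptotically normal estimator that needs none of the assumptions of TFCHL's Theorem 2; (2) matching upper and lower local asymptotic minimax bounds at every generator; (3) attainment of the classical semiparametric efficiency bound of the unlabeled model at regular generators; and (4) consistent cluster selection and asymptotically optimal clustering without localization. These results concern a new estimator, and we make no claim about the unlocalized pseudo-likelihood estimators.

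Section 2 sets out the model and the identity. Section 3 defines the procedure, Section 4 states its asymptotic properties, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2 Clusterwise Elliptical Distributions and an Exchange Identity

Fix $p\ge2$. Let $\mathcal G$ be the set of all radial probability densities on $\mathbb R^p$. For a radial function $g$ we also write $g(r)$ for its value at radius $r$. Under the SCED,

$$X=\mu_C+\Sigma^{1/2}U,\qquad P(C=c)=\omega_c,\quad c=1,\dots,k, \tag{2.1}$$

where $U$ is independent of $C$ and has density $g\in\mathcal G$, which we call the generator. The centers $\mu_c$ are distinct, the $\omega_c$ are positive, and $\Sigma$ is positive definite with $\Sigma_{11}=1$. The free coordinates of $\eta=(\mu,\Sigma,\omega)$ range over an open set $\mathcal H_k\subset\mathbb R^d$, where $d=k(p+1)+p(p+1)/2-2$. The joint and marginal densities are

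$$f(x,c;\eta,g)=\omega_c|\Sigma|^{-1/2}g\{\Sigma^{-1/2}(x-\mu_c)\},\qquad f(x;\eta,g)=\sum_c f(x,c;\eta,g).$$

We observe independent copies $X_1,\dots,X_n$ of $X$, and $k$, $\eta$, and $g$ are unknown. The case $p=1$ must be excluded, since two equally weighted symmetric clusters on the line also form a single symmetric cluster.

Put $Z=\Sigma^{-1/2}X$ and $m_c=\Sigma^{-1/2}\mu_c$. Let $C'$ be a copy of $C$ independent of $(C,U)$. For every orthogonal matrix $R$,

$$Z+Rm_{C'}\overset{d}{=}RZ+m_{C'}. \tag{2.2}$$

Indeed, the two sides are $m_C+Rm_{C'}+U$ and $m_{C'}+Rm_C+RU$.

Let $\phi$ be the $N(0,I_p)$ density. With $z=\Sigma^{-1/2}x$, define

$$\psi(x;\eta)(a,R)=\sum_{c=1}^k\omega_c\{\phi(z+Rm_c-a)-\phi(Rz+m_c-a)\}. \tag{2.3}$$

We regard $\psi(x;\eta)$ as an element of the Hilbert space $\mathbb L$ of square-integrable functions of $(a,R)$, where $a\sim N(0,I_p)$ and $R$ is independently Haar distributed on the orthogonal group. By (2.2),

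$$E_{\eta,g}\,\psi(X;\eta)=0\quad\text{for all }\eta\text{ and all }g\in\mathcal G. \tag{2.4}$$

A derivative of (2.3) of order $j$ in $\eta$ is at most a constant times $(1+|a|)^j$, uniformly in $(x,R)$ and locally uniformly in $\eta$. Hence $\eta\mapsto\psi(x;\eta)\in\mathbb L$ is smooth, and on compact sets it and each of its derivatives are bounded uniformly in $x$. This is why no moments are needed.

## 3 Estimation and Clustering

Write $\widehat\Psi(\eta)=n^{-1}\sum_i\psi(X_i;\eta)$. The procedure uses positive constants satisfying

$$\varepsilon_n\to0,\qquad n\varepsilon_n^2\to\infty,\qquad\lambda_n\to0,\qquad n\lambda_n^5\to\infty. \tag{3.1}$$

One choice is $\varepsilon_n=n^{-1/4}$ and $\lambda_n=n^{-1/6}$.

### 3.1 First-Phase: Minimum-Distance Estimation and Cluster Selection

Let $\mathcal K_j$ be the compact set of parameters with at most $j$ clusters such that $\omega_c\ge1/j$, $|\mu_c|\le j$, $|\mu_c-\mu_{c'}|\ge1/j$ for $c\ne c'$, and the eigenvalues of $\Sigma$ lie in $[1/j,j]$. These sets exhaust $\bigcup_k\mathcal H_k$, and each lies in the interior of the next. Define

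$$\hat\jmath=\min\Big\{j\le n:\min_{\mathcal K_j}\|\widehat\Psi\|\le\varepsilon_n\Big\},\qquad \tilde\eta\in\operatorname*{arg\,min}_{\mathcal K_{\hat\jmath+1}}\|\widehat\Psi\|, \tag{3.2}$$

with $\hat\jmath=n$ if no $j$ qualifies. The selected number of clusters $\hat k$ is that of $\tilde\eta$.

### 3.2 Second-Phase: One-Step Efficient Estimation

Let $\widehat D=\partial_\eta\widehat\Psi(\tilde\eta)$ and $\widehat K=n^{-1}\sum_i\psi(X_i;\tilde\eta)\otimes\psi(X_i;\tilde\eta)$. With $*$ denoting the adjoint, set

$$\widehat W=(\widehat K+\lambda_n)^{-1},\qquad \widehat J=\widehat D^*\widehat W\widehat D,\qquad \hat\eta=\tilde\eta-\widehat J^{-1}\widehat D^*\widehat W\,\widehat\Psi(\tilde\eta). \tag{3.3}$$

If $\widehat J$ is singular or the update leaves $\mathcal H_{\hat k}$, put $\hat\eta=\tilde\eta$.

**Remark 1.** The update needs only finite matrices. Let $G$ be the Gram matrix of the $\psi(X_i;\tilde\eta)$, and let $q_w=(\langle w,\psi(X_i;\tilde\eta)\rangle)_{i\le n}$. Then

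$$\langle w,\widehat Ww'\rangle=\lambda_n^{-1}\{\langle w,w'\rangle-q_w^\top(G+n\lambda_nI_n)^{-1}q_{w'}\}.$$

The integrals over $a$ are Gaussian and have closed forms, so only the average over $R$ requires quadrature. ∎

### 3.3 Generator Estimation and Cluster Assignment

Let $\hat f$ be the Gaussian kernel density estimator with bandwidth $n^{-1/(p+4)}$. Choose $\hat g$ from a fixed countable $L^1$-dense subset of $\mathcal G$ to minimize $\|f(\cdot\,;\hat\eta,g)-\hat f\|_1$ to within $1/n$. A point $x$ is assigned to

$$\widehat C(x)\in\operatorname*{arg\,max}_c f(x,c;\hat\eta,\hat g). \tag{3.4}$$

## 4 Asymptotic Properties

Throughout, $k\ge1$, $\eta^{\rm o}\in\mathcal H_k$, and $g^{\rm o}\in\mathcal G$ are arbitrary true values, and (3.1) holds. When $\hat k=k$, the estimated clusters are labeled so that $\tilde\eta$ is closest to $\eta^{\rm o}$. The update (3.3) commutes with relabeling, so this convention does not affect the fitted model.

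### 4.1 Consistency of the First-Phase Estimator

**Theorem 1.** *There is a constant $c_0>0$, depending on $(\eta^{\rm o},g^{\rm o})$, such that $P(\hat k\ne k)\le\exp(-c_0n\varepsilon_n^2)$ for all large $n$. Moreover, $\tilde\eta-\eta^{\rm o}=O_p(n^{-1/2})$.*

*Proof.* Given in Appendix A.2. ∎

### 4.2 Normality and Efficiency of the Second-Phase Estimator

Define

$$D=E\,\partial_\eta\psi(X;\eta^{\rm o}),\qquad K=E\{\psi(X;\eta^{\rm o})\otimes\psi(X;\eta^{\rm o})\},\qquad J_\lambda=D^*(K+\lambda)^{-1}D.$$

Lemma A.3 shows that $D$ is always injective. Thus $J_\lambda$ is positive definite. It increases as $\lambda\downarrow0$, so the limit

$$V=\lim_{\lambda\downarrow0}J_\lambda^{-1} \tag{4.1}$$

exists and is finite. It may be singular for irregular generators.

Let $\ell:\mathbb R^d\to[0,\infty)$ be bounded, continuous, and even, with convex sublevel sets. The local risk of an estimator $T_n$ is

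$$\mathcal R_n(T_n,\delta)=\sup\Big\{E_{\eta,g}\,\ell\big(\sqrt n(T_n-\eta)\big):\ \eta\in\mathcal H_k,\ g\in\mathcal G,\ |\eta-\eta^{\rm o}|<\delta,\ \|g-g^{\rm o}\|_1<\delta\Big\}.$$

We charge $\hat\eta$ the loss $\sup\ell$ when $\hat k\ne k$.

The following conditions on $g=g^{\rm o}$ are used only to express $V$ through score functions.

- **G1.** $\sqrt g$ is locally absolutely continuous on $(0,\infty)$, and $\int_0^\infty(1+r^2)\{(\sqrt g)'(r)\}^2r^{p-1}dr<\infty$.
- **G2.** $\{r>0:g(r)>0\}=(0,\bar r)$ for some $\bar r\in(0,\infty]$.
- **G3.** There are $r_0>0$ and $A_0\ge1$ such that $g(r')\le A_0g(r)$ whenever $r_0\le r\le r'\le r+1$.

Condition G1 is finiteness of the Fisher information for location and scatter. Condition G3 holds for every eventually nonincreasing generator. All three hold for normal and power exponential generators, for $t$ generators with any positive degrees of freedom, and for $g(r)\propto(1-r^2)_+^\beta$ with $\beta>1$.

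Under G1, let $S$ be the score for $\eta$ of the marginal density $f(x;\eta,g^{\rm o})$. The nuisance tangent space $\Lambda$ is the $L^2$-closure of the variables $E\{b(U)\mid X\}$, where $b$ is bounded and radial and $Eb(U)=0$. Let $S_{\rm eff}$ be $S$ minus its projection onto $\Lambda$, and let $I_{\rm eff}=\operatorname{var}(S_{\rm eff})$.

**Theorem 2.** *Let $p\ge2$, $k\ge1$, $\eta^{\rm o}\in\mathcal H_k$, and $g^{\rm o}\in\mathcal G$ be arbitrary.*

*(i) There is a function $\xi$ with $E\xi(X)=0$ and $\operatorname{var}\xi(X)=V$ such that*

$$\sqrt n(\hat\eta-\eta^{\rm o})=\frac1{\sqrt n}\sum_{i=1}^n\xi(X_i)+o_p(1)\overset{d}{\longrightarrow}N(0,V),\qquad \widehat J^{-1}\overset{p}{\longrightarrow}V.$$

*(ii) For every loss $\ell$ as above, with the infimum taken over all estimators based on $X_1,\dots,X_n$,*

$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathcal R_n(\hat\eta,\delta)=\lim_{\delta\downarrow0}\liminf_{n\to\infty}\inf_{T_n}\mathcal R_n(T_n,\delta)=\int\ell\,dN(0,V).$$

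*(iii) If G1–G3 hold, then $I_{\rm eff}$ is nonsingular, $\xi=I_{\rm eff}^{-1}S_{\rm eff}$, and $V=I_{\rm eff}^{-1}$. Hence $\hat\eta$ is regular and attains the semiparametric efficiency bound for unlabeled data.*

*Proof.* Given in Appendices A.3–A.5. ∎

The competitors in (ii) may know $k$, so selecting it has no first-order cost. Parts (i) and (ii) also cover the compactly supported generator M1 in the simulations of TFCHL, whose Fisher information is infinite.

**Remark 2.** The localized efficient estimator of $\omega_c$ in TFCHL equals the frequency of the true label $c$ with probability tending to one. Its asymptotic variance is therefore $\omega_c(1-\omega_c)$. For every generator, the corresponding diagonal entry $V_c$ of $V$ satisfies

$$V_c\ge\omega_c(1-\omega_c)+E[\pi_c(X)\{1-\pi_c(X)\}],\qquad \pi_c(X)=P(C=c\mid X). \tag{4.2}$$

This is proved at the end of Appendix A.3. By Theorem 2(ii), if cluster $c$ overlaps another cluster, no estimator based on unlabeled data attains the labeled bound locally uniformly. Removing the localization thus necessarily changes the bound. ∎

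### 4.3 Optimality of the Clustering Rule

**Theorem 3.** *We have $\|\hat g-g^{\rm o}\|_1\to0$ in probability. For a new observation $(X_0,C_0)$,*

$$P\{\widehat C(X_0)=C_0\mid X_1,\dots,X_n\}\overset{p}{\longrightarrow}E\max_c\pi_c(X_0),$$

*which is the largest probability of correct membership attainable by any rule.*

*Proof.* Given in Appendix A.6. ∎

## 5 Concluding Remarks and Open Problems

The SCED can be estimated efficiently from unlabeled data, whatever the generator and however much the clusters overlap. The moment conditions supplied by (2.2) determine the parameter and lose no information about it.

The results are asymptotic, with $p$ and $k$ fixed. They do not cover centers that merge or weights that vanish as $n$ grows. The first phase is a nonconvex minimization for which we give no running-time guarantee, and finite-sample performance has not been studied. Efficiency with cluster-specific scatter matrices or generators would require a substitute for (2.2).

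## References

Bordes, L., Mottelet, S. and Vandekerkhove, P. (2006). Semiparametric estimation of a two-component mixture model. *Annals of Statistics* **34**, 1204–1232.

Butucea, C. and Vandekerkhove, P. (2014). Semiparametric mixtures of symmetric distributions. *Scandinavian Journal of Statistics* **41**, 227–239.

Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. *Econometric Theory* **16**, 797–834.

Carrasco, M. and Florens, J.-P. (2014). On the asymptotic efficiency of GMM. *Econometric Theory* **30**, 372–406.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics* **34**, 305–334.

Devroye, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Annals of Statistics* **11**, 896–904.

Feng, L. and Zhuang, D. (2026). Semiparametric elliptical mixture clustering for high-dimensional data. arXiv:2605.08995.

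Gassiat, E., Rousseau, J. and Vernet, E. (2018). Efficient semiparametric estimation and model selection for multidimensional mixtures. *Electronic Journal of Statistics* **12**, 703–740.

Holzmann, H., Munk, A. and Gneiting, T. (2006). Identifiability of finite mixtures of elliptical distributions. *Scandinavian Journal of Statistics* **33**, 753–763.

Hunter, D. R., Wang, S. and Hettmansperger, T. P. (2007). Inference for mixtures of symmetric distributions. *Annals of Statistics* **35**, 224–251.

Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. *Annals of Statistics* **16**, 483–520.

Teng, J.-C., Fan, S.-H., Chiang, C.-T., Huang, M.-Y. and Lim, A. (2026). Unsupervised learning under a general semiparametric clusterwise elliptical distribution: efficient estimation, optimal clustering, and consistent cluster selection. arXiv:2604.07917.

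Teng, J.-C., Fan, S.-H., Chiang, C.-T. and Lim, A. (2026). Optimal classification with latent clusters. arXiv:2612.18665.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

## Appendix

Let $\mathbb S$ be the unit sphere with uniform probability measure $du$. For a tempered distribution $F$, let $F^\wedge(t)=\int e^{it^\top z}F(dz)$. Let $RF$ and $\check F$ be the images of $F$ under $z\mapsto Rz$ and $z\mapsto-z$, and put $\operatorname{Rad}F=\int RF\,dR$. The symbol $\lesssim$ hides a constant factor.

Unless two parameters are being compared, we drop the superscript o and use the coordinate $z=\Sigma^{-1/2}x$. The density of $Z$ is $f=\nu*g$, where $\nu=\sum_c\omega_c\delta_{m_c}$. Write $\psi_{a,R}(z)$ for the Schwartz function (2.3). For tempered $F$,

$$\langle F,\psi_{a,R}\rangle=\{\phi*(F*R\nu-RF*\nu)\}(a).$$

This is continuous in $(a,R)$, and convolution with $\phi$ is injective. Therefore

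$$\langle F,\psi_{a,R}\rangle=0\ \text{ for a.e. }(a,R)\iff F*R\nu=RF*\nu\ \text{ for all }R. \tag{A.1}$$

We then say that $F$ *annihilates* $\psi$. Every $F=\nu*h$ with $h$ radial and tempered does so.

For a direction $v=(\dot\mu,\dot\Sigma,\dot\omega)$, where $\dot\Sigma_{11}=0$ and $\sum_{c=1}^k\dot\omega_c=0$, put $\dot m_c=\Sigma^{-1/2}\dot\mu_c$ and $H=\frac12\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}$. Under $\eta+\epsilon v$, the law of $\Sigma^{-1/2}X$ given $C=c$ is that of $m_c+\epsilon\dot m_c+(I_p+2\epsilon H)^{1/2}U$. The derivative of the marginal law at $\epsilon=0$ is the tempered distribution

$$\dot F_v=\sum_cG_c(\cdot-m_c),\qquad G_c(y)=\dot\omega_cg(y)-\omega_c\operatorname{div}\{(\dot m_c+Hy)g(y)\}.$$

By bounded convergence, $E_{\eta+\epsilon v,g}\,\psi(X;\eta+\epsilon'v)(a,R)$ is continuously differentiable in $(\epsilon,\epsilon')$. It vanishes on the diagonal by (2.4). Hence

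$$(Dv)(a,R)=-\langle\dot F_v,\psi_{a,R}\rangle. \tag{A.2}$$

### A.1 Technical Lemmas

**Lemma A.1.** *Let $m_1,\dots,m_k\in\mathbb R^p$ be distinct, let $P_1,\dots,P_k$ be complex polynomials, and let $\zeta\in\mathbb C\setminus\{0\}$. If $\sum_cP_c(u)e^{\zeta u^\top m_c}=0$ on $\mathbb S$, then every $P_c$ vanishes on $\mathbb S$.*

*Proof.* The great circles on whose planes the $m_c$ have distinct projections have dense union, so it suffices to treat one of them. Identify its plane with $\mathbb C$, with $u$ corresponding to $w$ and the projection of $m_c$ to $n_c$. Then $u^\top m_c=(\bar n_cw+n_c/w)/2$, and $P_c$ becomes a Laurent polynomial in $w$. The identity extends from $|w|=1$ to all $w\ne0$.

Let $w\to\infty$ along a ray on which the numbers $\operatorname{Re}(\zeta\bar n_cw)$ are distinct. If some Laurent polynomials were nonzero, the one with the largest exponent would dominate the sum, which is impossible. ∎

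**Lemma A.2.** *If $\eta\in\mathcal H_{k'}$ and $E_{\eta^{\rm o},g^{\rm o}}\psi(X;\eta)=0$, then $k'=k$ and $\eta$ is a relabeling of $\eta^{\rm o}$.*

*Proof.* Put $M(t)=\sum_c\omega_ce^{it^\top\mu_c}$ and $Q(t)=t^\top\Sigma t$, and define $M_{\rm o},Q_{\rm o}$ likewise. The characteristic function of $X$ is $M_{\rm o}\,\alpha_{\rm o}(Q_{\rm o})$, where $\alpha_{\rm o}(|t|^2)=(g^{\rm o})^\wedge(t)$. Apply (A.1) at $\eta$ to the law of $\Sigma^{-1/2}X$ and take Fourier transforms. Near $t=0$ this gives

$$M_{\rm o}\,\alpha_{\rm o}(Q_{\rm o})=M\,\alpha(Q) \tag{A.3}$$

for some function $\alpha$, with all four factors nonzero.

If $\Sigma=\Sigma^{\rm o}$, then $M/M_{\rm o}$ is constant on a small ellipsoid. By Lemma A.1 the two mixing distributions are proportional, and hence equal.

Suppose that $\Sigma\ne\Sigma^{\rm o}$. By the normalization, the two matrices are not proportional. Restrict $t$ to a plane with coordinates in which $Q_{\rm o}=t_1^2+t_2^2$ and $Q=\gamma_1t_1^2+\gamma_2t_2^2$, where $0<\gamma_1<\gamma_2$. Let $N$ and $N_{\rm o}$ be $M$ and $M_{\rm o}$ multiplied by

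$$M_{\rm o}(-t_1,t_2)\,M_{\rm o}(t_1,-t_2)\,M_{\rm o}(-t_1,-t_2).$$

Both are finite exponential sums with positive coefficients. Both are even in each coordinate, by (A.3) and analytic continuation. Thus $N=\Phi(Q_{\rm o},Q)$ and $N_{\rm o}=\Phi_{\rm o}(Q_{\rm o},Q)$ for entire functions $\Phi,\Phi_{\rm o}$ on $\mathbb C^2$. These have order at most $1/2$ and equal one at the origin.

On an open real rectangle, $\Phi(x,y)/\Phi_{\rm o}(x,y)=\alpha_{\rm o}(x)/\alpha(y)$. Consequently,

$$\Phi(x,y)\Phi(x',y')\Phi_{\rm o}(x,y')\Phi_{\rm o}(x',y)=\Phi_{\rm o}(x,y)\Phi_{\rm o}(x',y')\Phi(x,y')\Phi(x',y)$$

on an open subset of $\mathbb R^4$, and hence on $\mathbb C^4$. Setting $x'=y'=0$ gives

$$\Phi(x,y)\Phi_{\rm o}(x,0)\Phi_{\rm o}(0,y)=\Phi_{\rm o}(x,y)\Phi(x,0)\Phi(0,y). \tag{A.4}$$

Fix a complex $x_0\ne0$. By Lemma A.1 with $\zeta=i\sqrt{x_0}$, neither $\Phi(x_0,\cdot)$ nor $\Phi_{\rm o}(x_0,\cdot)$ vanishes identically. Choose $y$ at which these two functions, $\Phi(0,\cdot)$, and $\Phi_{\rm o}(0,\cdot)$ are all nonzero. Then (A.4) shows that $\Phi(\cdot,0)$ and $\Phi_{\rm o}(\cdot,0)$ vanish to the same order at $x_0$.

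Hadamard's factorization theorem now gives $\Phi(\cdot,0)=\Phi_{\rm o}(\cdot,0)$. Exchanging the roles of $Q$ and $Q_{\rm o}$ gives $\Phi(0,\cdot)=\Phi_{\rm o}(0,\cdot)$. By (A.4), $\Phi=\Phi_{\rm o}$.

It follows that $\alpha_{\rm o}(x)=\alpha(y)$ whenever $x>0$ is small and $\gamma_1x<y<\gamma_2x$. So $\alpha_{\rm o}$ is locally constant for small $x>0$, and by continuity it equals one near zero. This is impossible because $U$ has a density. ∎

**Lemma A.3.** *For every $(\eta,g)$, the map $D:\mathbb R^d\to\mathbb L$ is injective.*

*Proof.* Suppose that $Dv=0$. Put $M=\nu^\wedge$ and $A(t)=\sum_c(\dot\omega_c+i\omega_c\dot m_c^\top t)e^{it^\top m_c}$. As distributions,

$$\dot F_v^\wedge=A\,g^\wedge+M\,t^\top H\nabla g^\wedge.$$

By (A.1) and (A.2), $\dot F_v^\wedge/M$ is rotation invariant on a small ball about the origin on which $M$ and $g^\wedge$ have no zero. In polar coordinates on the punctured ball, it equals

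$$(A/M)(ru)\,g^\wedge(r)+(u^\top Hu)\,r\,(g^\wedge)'(r), \tag{A.5}$$

where the derivative is distributional.

Test (A.5) against $\vartheta(r)Y(u)$, where $\vartheta$ is an arbitrary test function and $Y$ is smooth and orthogonal to $1$ and $u^\top Hu$ on $\mathbb S$. The result is zero by invariance, and the second term contributes nothing. Hence, for a fixed small $r>0$, there are constants $\beta_0,\beta_1$ such that $(A/M)(ru)=\beta_0+\beta_1u^\top Hu$. By Lemma A.1,

$$\dot\omega_c+ir\omega_c\dot m_c^\top u=\omega_c(\beta_0+\beta_1u^\top Hu),\qquad u\in\mathbb S,\quad c=1,\dots,k.$$

The odd part gives $\dot m_c=0$. The ratio $\dot\omega_c/\omega_c$ then does not depend on $c$, so $\dot\omega=0$. Thus $A=0$.

Since $g^\wedge$ is not constant near zero, invariance of (A.5) forces $u^\top Hu$ to be constant. Hence $\dot\Sigma$ is proportional to $\Sigma$, and $\dot\Sigma_{11}=0$ gives $\dot\Sigma=0$. ∎

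**Lemma A.4.** *(a) If $F$ belongs to $L^1$, or to $L^2+L^\infty$, and annihilates $\psi$, then $F=\nu*h$ for a radial $h$ in the same space.*

*(b) For radial $h\in L^1$, we have $\|h\|_1\lesssim\|\nu*h\|_1$, with a constant that is locally bounded in $\eta\in\mathcal H_k$.*

*Proof.* Let $\sigma_r$ be the uniform law on the sphere of radius $r$. Put

$$\varrho=\operatorname{Rad}(\nu*\check\nu)=\gamma\delta_0+\sigma,\qquad\gamma=\sum_c\omega_c^2,\qquad\sigma=\sum_{c\ne c'}\omega_c\omega_{c'}\sigma_{|m_c-m_{c'}|}.$$

By Lemma A.1, $\varrho^\wedge(t)=\int|\nu^\wedge(|t|u)|^2du>0$ for every $t$.

The law $\sigma_r*\sigma_{r'}$ is spherical with squared radius $r^2+r'^2+2rr'u_1$, and $u_1$ has a density because $p\ge2$. This law therefore has a density that is $L^1$-continuous in $r,r'>0$. Changing one radius at a time shows that $\sigma^{*3}\in L^1$ depends continuously on $\eta$.

Wiener's lemma states that $\beta\delta_0+q$, with $\beta\ne0$ and $q\in L^1$, is invertible in the convolution algebra $\mathbb C\delta_0+L^1$ if its Fourier transform has no zero. It applies to $\gamma^3\delta_0+\sigma^{*3}$, because $\sigma^\wedge>-\gamma$. Thus

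$$\varrho^{-1}=(\gamma^2\delta_0-\gamma\sigma+\sigma*\sigma)*(\gamma^3\delta_0+\sigma^{*3})^{-1}$$

is a finite radial measure inverse to $\varrho$. Its total variation is locally bounded in $\eta$, by continuity of inversion.

For (a), convolve (A.1) with $R\check\nu$ and average over $R$. This gives $F*\varrho=\nu*\operatorname{Rad}(F*\check\nu)$, so we may take $h=\varrho^{-1}*\operatorname{Rad}(F*\check\nu)$. For (b), use $h=\varrho^{-1}*\operatorname{Rad}(\check\nu*\nu*h)$. ∎

The next lemma is a local form of Lemma A.4(b). It controls $h$ beyond radius $r$ using only points farther than $r$ from every center, which is what permits arbitrarily light tails. Put

$$\Delta=\max_c|m_c|,\qquad L=4\Delta+2,\qquad\mathcal A_r=\{z:\ r<|z-m_c|<r+L\text{ for all }c\}.$$

**Lemma A.5.** *There are $r_*\ge1$ and $C_*<\infty$ such that, for all $r\ge r_*$ and $h\in L^2(r,r+L)$,*

$$\int_r^{r+L}h(t)^2t^{p-1}dt\le C_*\int_{\mathcal A_r}\Big\{\sum_c\omega_ch(|z-m_c|)\Big\}^2dz.$$

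*Proof.* On the cylinder $[-\Delta-1,L+\Delta+1]\times\mathbb S$, define

$$\rho_{c,r}(t,u)=|(r+t)u-m_c|-r,\qquad\rho_{c,\infty}(t,u)=t-u^\top m_c.$$

As $r\to\infty$, $\rho_{c,r}\to\rho_{c,\infty}$ in $C^1$. For large $r$ we have $1/2\le\partial_t\rho_{c,r}\le1$. Also $|\rho_{c,r}-\rho_{c',r}|\le2\Delta$.

For $L'\in\{L-1,L\}$, let $\Omega_r$ be the set on which all $\rho_{c,r}$ lie in $(0,L')$. For $h\in L^2(0,L')$, extended by zero, put

$$q_r(h)=\int_{\Omega_r}\Big\{\sum_c\omega_c\,h\circ\rho_{c,r}\Big\}^2dt\,du.$$

By polar coordinates, it suffices to prove $\|h\|_2^2\lesssim q_r(h)$ for $L'=L$ and all large $r$.

*Step 1. If $r_n\to\infty$, with $r_n=\infty$ allowed, and $h_n\to0$ weakly with $\|h_n\|_2=1$, then $\liminf q_{r_n}(h_n)>0$.*

Write $h_{cn}=h_n\circ\rho_{c,r_n}$, and first consider the squared terms. Since $L'>4\Delta$, the set $\Omega_{r_n}$ contains all points with $\min_c\rho_{c,r_n}\in(0,L'/2]$ and all points with $\max_c\rho_{c,r_n}\in[L'/2,L')$. For fixed $u$, this minimum and maximum are increasing 1-Lipschitz functions of $t$ whose ranges cover $(0,L')$. One half of $(0,L')$ carries at least half of $\int h_n^2$. Hence

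$$\sum_c\int_{\Omega_{r_n}}h_{cn}^2\,dt\,du\ge\tfrac12.$$

It remains to show that $\int_{\Omega_{r_n}}h_{cn}h_{c'n}\to0$ for $c\ne c'$. By the Cauchy–Schwarz inequality, a set of directions of measure $\epsilon$ contributes at most $2\epsilon$. Using a partition of unity, we may therefore insert a continuous weight supported near a point at which $u$ is not parallel to $m_c-m_{c'}$.

At such a point the differentials of $\rho_{c,\infty}$ and $\rho_{c',\infty}$ are linearly independent. Complete these two functions to a chart with $p-2$ further coordinates. By $C^1$ convergence, replacing $\infty$ by $r_n$ still gives a chart for large $n$, and the inverse charts and their Jacobians converge.

After the further coordinates are integrated out, the integral becomes $\iint h_n(x)h_n(y)\Gamma_n(x,y)\,dx\,dy$. The kernels $\Gamma_n$ converge in $L^2$ by bounded convergence, because the sets $\{\rho_{j,\infty}\in\{0,L'\}\}$ are null. Since $h_n\otimes h_n\to0$ weakly, the integral tends to zero.

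*Step 2. If $L'=L$ and $q_\infty(h)=0$, then $h=0$.*

Let $\mathcal Z$ be the null space of $q_\infty$ for $L'=L-1$. By Step 1 it contains no infinite orthonormal sequence, so it is finite dimensional. The functions

$$t\mapsto\int h(t+y)\vartheta(y)\,dy,\qquad t\in(0,L-1),\quad\vartheta\in C_c^\infty(0,1),$$

form a subspace of $\mathcal Z$ that is closed under differentiation. If this subspace were nonzero, its complexification would contain an eigenfunction $e^{\zeta t}$. Then $\sum_c\omega_ce^{-\zeta u^\top m_c}=0$ on $\mathbb S$. This contradicts Lemma A.1 if $\zeta\ne0$, and $\sum_c\omega_c=1$ if $\zeta=0$. The subspace is therefore zero, and so is $h$.

*Step 3. Conclusion.*

If the lemma fails, there are $r_n\to\infty$ and unit vectors $h_n$ with $q_{r_n}(h_n)\to0$. Along a subsequence, $h_n\to h$ weakly. A change of variable in $t$ shows that $h_n\circ\rho_{c,r_n}\to h\circ\rho_{c,\infty}$ weakly. The indicators of $\Omega_{r_n}$ converge almost everywhere to that of $\Omega_\infty$. Hence $q_\infty(h)=0$, and $h=0$ by Step 2. This contradicts Step 1. ∎

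### A.2 Proof of Theorem 1

For later use, let the $n$th sample be drawn under $(\eta_n,g_n)$, where $\eta_n\to\eta^{\rm o}$ in $\mathcal H_k$ and $\|g_n-g^{\rm o}\|_1\to0$. The theorem is the case of a constant sequence.

Put $\Psi_n(\eta)=E_{\eta_n,g_n}\psi(X;\eta)$. The laws of $X$ converge in total variation. Thus $\Psi_n$ and its derivatives converge uniformly on compact sets to their counterparts under $(\eta^{\rm o},g^{\rm o})$. Also $\Psi_n(\eta_n)=0$.

Let $j_0$ be the least $j$ with $\eta^{\rm o}\in\mathcal K_j$, and set $\mathcal K_0=\emptyset$. By Lemma A.3, there are $c_1>0$ and a small open ball $O$ about $\eta^{\rm o}$, disjoint from $\mathcal K_{j_0-1}$, such that for large $n$

$$\|\Psi_n(\eta)\|\ge c_1|\eta-\eta_n|,\qquad\eta\in O.$$

By Lemma A.2 and compactness, for large $n$ we also have $\|\Psi_n\|\ge c_2>0$ on $\mathcal K_{j_0+2}$ outside the relabelings of $O$.

Let $Y_n=\sup_{\mathcal K_{j_0+2}}\|\widehat\Psi-\Psi_n\|$. Cover $\mathcal K_{j_0+2}$ by finitely many closed balls in the parameter spaces. On each ball, Sobolev's inequality bounds the supremum by the $L^2$ norms of finitely many derivatives. Each derivative of $\widehat\Psi-\Psi_n$ is an average of independent, bounded, centered elements of $\mathbb L$. Therefore $EY_n^2=O(n^{-1})$. The bounded differences inequality and $n\varepsilon_n^2\to\infty$ now give $P(Y_n>\varepsilon_n)\le\exp(-c_0n\varepsilon_n^2)$ for large $n$.

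Take $n$ so large that $\eta_n\in\mathcal K_{j_0+1}$ and $2\varepsilon_n<c_2$, and suppose that $Y_n\le\varepsilon_n$. Then $\|\widehat\Psi\|>\varepsilon_n$ on $\mathcal K_{j_0-1}$, while $\|\widehat\Psi(\eta_n)\|\le Y_n$. Hence $\hat\jmath\in\{j_0,j_0+1\}$ and $\|\widehat\Psi(\tilde\eta)\|\le Y_n$.

It follows that $\|\Psi_n(\tilde\eta)\|\le2Y_n<c_2$. Thus $\hat k=k$, the relabeled $\tilde\eta$ lies in $O$, and

$$|\tilde\eta-\eta_n|\le2Y_n/c_1=O_p(n^{-1/2}). \tag{A.6}$$

∎

### A.3 Proof of Theorem 2(i) and the Minimax Upper Bound

*Expansion.* Continue under $(\eta_n,g_n)$. Let $D_n$, $K_n$, and $J_{\lambda,n}$ be the population quantities at this parameter, so that $D_n\to D$ and $K_n\to K$ in norm. Put

$$W_n=(K_n+\lambda_n)^{-1},\qquad\bar J_n=J_{\lambda_n,n},\qquad\bar B_n=\bar J_n^{-1}D_n^*W_n,\qquad\widehat B=\widehat J^{-1}\widehat D^*\widehat W.$$

For large $n$ we have $\bar J_n\succeq J_{1,n}$, and $J_{1,n}\to J_1\succ0$. So $\bar J_n^{-1}$ is bounded. The identity $\bar B_n(K_n+\lambda_n)\bar B_n^*=\bar J_n^{-1}$ then gives $\|\bar B_n\|\lesssim\lambda_n^{-1/2}$.

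By (A.6) and the bounds on the derivatives of $\psi$,

$$\|\widehat D-D_n\|+\|\widehat K-K_n\|=O_p(n^{-1/2}).$$

The resolvent identity gives $\|\widehat W-W_n\|=O_p(n^{-1/2}\lambda_n^{-2})$, and $\widehat J-\bar J_n$ has the same order. Hence $\widehat J^{-1}-\bar J_n^{-1}=o_p(1)$, and

$$\widehat B-\bar B_n=\widehat J^{-1}(\widehat D^*\widehat W-D_n^*W_n)+\widehat J^{-1}(\bar J_n-\widehat J)\bar B_n=O_p(n^{-1/2}\lambda_n^{-5/2})=o_p(1).$$

Taylor's theorem gives $\widehat\Psi(\tilde\eta)=\widehat\Psi(\eta_n)+\widehat D(\tilde\eta-\eta_n)+O_p(n^{-1})$. Since $\widehat B\widehat D=I_d$ and $\|\widehat\Psi(\eta_n)\|=O_p(n^{-1/2})$,

$$\sqrt n(\hat\eta-\eta_n)=-\frac1{\sqrt n}\sum_{i=1}^n\bar B_n\psi(X_i;\eta_n)+o_p(1). \tag{A.7}$$

These bounds also show that the fallback in Section 3.2 has probability tending to zero.

*Part (i).* Take the constant sequence and write $\psi=\psi(X;\eta^{\rm o})$. Let $\mathcal B$ be the convex set of bounded operators $B:\mathbb L\to\mathbb R^d$ with $BD=I_d$, and put $\tau=\inf_{\mathcal B}E|B\psi|^2$.

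The operator $B_\lambda=J_\lambda^{-1}D^*(K+\lambda)^{-1}$ lies in $\mathcal B$. For every $B\in\mathcal B$ it satisfies $(B-B_\lambda)(K+\lambda)B_\lambda^*=0$, so $B(K+\lambda)B^*\succeq J_\lambda^{-1}$. Consequently,

$$\tau\le E|B_\lambda\psi|^2\le\operatorname{tr}J_\lambda^{-1}\le E|B\psi|^2+\lambda\operatorname{tr}BB^*.$$

Both middle terms therefore tend to $\tau$ as $\lambda\downarrow0$. By the parallelogram law, $-B_\lambda\psi$ converges in $L^2$ to the element $\xi$ of least norm in the closure of $\{-B\psi:B\in\mathcal B\}$.

The positive semidefinite matrix $J_\lambda^{-1}-\operatorname{var}(B_\lambda\psi)$ has trace tending to zero, so $\operatorname{var}\xi=V$. All these variables are centered, and replacing $-B_{\lambda_n}\psi$ by $\xi$ changes (A.7) by $o_p(1)$. This proves (i).

*Upper bound in (ii).* Return to an arbitrary convergent sequence $(\eta_n,g_n)$. The summands in (A.7) are centered and bounded by $O(\lambda_n^{-1/2})=o(\sqrt n)$. For each fixed $\lambda$, their covariance matrix is eventually at most $J_{\lambda,n}^{-1}$, which tends to $J_\lambda^{-1}$.

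By the Lindeberg theorem, every subsequence has a further subsequence along which (A.7) converges to $N(0,V')$ with $V'\preceq V$. Anderson's inequality gives $\int\ell\,dN(0,V')\le\int\ell\,dN(0,V)$. Applying this to nearly worst-case parameters in neighborhoods of radii $1/j$, at suitable sample sizes $n_j\uparrow\infty$, yields

$$\lim_{\delta\downarrow0}\limsup_n\mathcal R_n(\hat\eta,\delta)\le\int\ell\,dN(0,V). \tag{A.8}$$

*Inequality (4.2).* Let $v$ change only the weights, with $\dot\omega_{c'}=\omega_{c'}\{I(c'=c)-\omega_c\}$. Put $Y=I(C=c)-\omega_c$. By (A.2), $Dv=-E(\psi Y)$, and hence $E(\xi Y)=v$. The coordinate $\xi_c$ of $\xi$ corresponding to $\omega_c$ thus satisfies $E(\xi_cY)=\omega_c(1-\omega_c)=EY^2$. It follows that

$$V_c=EY^2+E\{\xi_c(X)-Y\}^2\ge EY^2+E\operatorname{var}(Y\mid X).$$

∎

### A.4 Derivation of the Efficiency Bound: Proof of Theorem 2(iii)

Under G1, $\sqrt g$ has a weak gradient on $\mathbb R^p$, and $(1+|y|)|\nabla\sqrt g|\in L^2$. The fundamental theorem of calculus, together with continuity of affine changes of variable on $L^2$, shows that the paths

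$$t\mapsto\big(\eta+tv,\ (1+tb)g\big),\qquad b\text{ bounded and radial},\quad Eb(U)=0, \tag{A.9}$$

are differentiable in quadratic mean for $(X,C)$. This property passes to $X$, and the score is replaced by its conditional expectation (Le Cam and Yang, 1988). The scores for $X$ are therefore $v^\top S+E\{b(U)\mid X\}$.

Since $\psi$ is bounded, (A.2) gives $D=-E(\psi S^\top)$, and (2.4) gives $E(\psi s)=0$ for $s\in\Lambda$. The central step is the converse.

**Lemma A.6.** *Under G1–G3, if $Es(Z)^2<\infty$, $Es(Z)=0$, and $E(\psi s)=0$, then $s\in\Lambda$.*

*Proof.* The function $F=sf$ is integrable, annihilates $\psi$, and satisfies $\int F^2/f<\infty$. Here and below $0/0=0$. By Lemma A.4, $F=\nu*h$ for a radial $h\in L^1$. We show that $(\nu*|h|)/f$ is square integrable under $f$.

*Step 1. The profile $h$ is locally square integrable on $(0,\infty)$.*

Choose a generic direction, and relabel so that $m_1$ has the largest projection on it. There are then $\delta\in(0,\bar r)$ and a small closed cap $\mathcal U\subset\mathbb S$ such that, for $u\in\mathcal U$ and $c\ne1$, we have $u^\top(m_1-m_c)\ge\delta$ and $u$ is not parallel to $m_1-m_c$. For almost all $r>0$ and $u\in\mathcal U$,

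$$\omega_1h(r)=F(m_1+ru)-\sum_{c\ne1}\omega_ch(|m_1-m_c+ru|), \tag{A.10}$$

and every radius in the sum is at least $r+\delta$.

Let $r$ range over a compact subset of $(0,\infty)$, and average (A.10) over $u\in\mathcal U$. The radii in the sum have uniformly bounded densities, supported in a fixed compact subset of $(0,\infty)$. The averaged sum is thus $O(\|h\|_1)$. By G1, $f$ is locally bounded away from the centers, so $F$ is locally square integrable there. This proves Step 1.

*Step 2. We have $h=0$ almost everywhere on $\{g=0\}$, and $\int_{|y|>\epsilon}h^2/g<\infty$ for every $\epsilon>0$.*

The generator is continuous and positive on $(0,\bar r)$. By Step 1, only radii near or beyond $\bar r$ need attention.

Suppose first that $\bar r<\infty$. For large $r$, $F$ vanishes on $\mathcal A_r$, so Lemma A.5 shows that $h$ vanishes at all large radii. Equation (A.10) propagates this inward in steps of length $\delta$, giving $h=0$ beyond $\bar r$. For $r\in(\bar r-\delta,\bar r)$ and $u\in\mathcal U$, we then have $F(m_1+ru)=\omega_1h(r)$ and $f(m_1+ru)=\omega_1g(r)$. The claim follows from $\int F^2/f<\infty$.

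Suppose next that $\bar r=\infty$, and put $r_1=\max(r_0,r_*)$. For $\beta>0$, consider the closed set $E_\beta=\{r\ge r_1:g(r)\le1/\beta\}$. Cover it by disjoint intervals $[t_j,t_j+L)$ with $t_j\in E_\beta$, choosing the least uncovered point each time. The sets $\mathcal A_{t_j}$ are disjoint, and G3 gives $f\le A_0^{L+1}/\beta$ on each of them. By Lemma A.5,

$$\int_{E_\beta}h(r)^2r^{p-1}dr\le C_*\int_{\{f\le A_0^{L+1}/\beta\}}F^2\,dz.$$

Integrating over $\beta\in(0,\infty)$ gives

$$\int_{r_1}^\infty\frac{h(r)^2}{g(r)}\,r^{p-1}dr\le C_*A_0^{L+1}\int\frac{F^2}{f}\,dz<\infty.$$

*Step 3. Approximation by nuisance scores.*

Take $\epsilon$ less than half the smallest distance between the $m_c$. Put $h_1=hI(|y|>\epsilon)$ and $h_0=h-h_1$. By the Cauchy–Schwarz inequality,

$$(\nu*|h_1|)^2/f\le\nu*(h_1^2/g),$$

which is integrable by Step 2. The translates of $h_0$ have disjoint supports, so

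$$\nu*|h_0|=|\nu*h_0|\le|F|+\nu*|h_1|.$$

Hence $\int(\nu*|h|)^2/f<\infty$.

The functions $b_j=(h/g)I(|h|\le jg)$ are bounded and radial. The variables $E\{b_j(U)\mid Z\}=\{\nu*(b_jg)\}/f$ converge almost surely to $s$ and are dominated by $(\nu*|h|)/f$. They therefore converge in $L^2$. Their means tend to zero, and centering them proves that $s\in\Lambda$. ∎

By Lemma A.6, the closure of $\{\langle w,\psi\rangle:w\in\mathbb L\}$ is exactly the orthogonal complement of $\Lambda$ among centered square-integrable functions of $X$. Also $D=-E(\psi S_{\rm eff}^\top)$. If $v^\top S_{\rm eff}=0$, then $Dv=0$, so $I_{\rm eff}$ is nonsingular by Lemma A.3.

Put $\xi_*=I_{\rm eff}^{-1}S_{\rm eff}$. For $B\in\mathcal B$ we have $E(-B\psi\,S_{\rm eff}^\top)=I_d$. The same then holds for $\xi$, which gives

$$E|\xi|^2=E|\xi_*|^2+E|\xi-\xi_*|^2.$$

Conversely, there are bounded operators $B_j$ with $-B_j\psi\to\xi_*$ in $L^2$. Then $B_jD\to I_d$, so $(B_jD)^{-1}B_j\in\mathcal B$ for large $j$. Therefore $E|\xi|^2=\tau\le E|\xi_*|^2$, and $\xi=\xi_*$.

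When $I_{\rm eff}$ is nonsingular, $\xi_*$ is the efficient influence function. An estimator that is asymptotically linear with this influence function is regular and efficient (van der Vaart, 1998, Lemmas 25.25 and 25.23). This proves (iii). ∎

### A.5 Proof of the Minimax Lower Bound in Theorem 2(ii)

Fix $\eta=\eta^{\rm o}$ and write $V(g)$ for (4.1) at the generator $g$. We approximate an arbitrary generator by regular ones without changing $V$ in the limit.

**Lemma A.7.** *For every $g\in\mathcal G$ there are $g_j\in\mathcal G$ satisfying G1–G3 such that $\|g_j-g\|_1\to0$ and $V(g_j)\to V(g)$.*

*Proof.* Define $\mathcal J_g(v)=\sup_{\lambda>0}v^\top J_\lambda v$. By the Riesz representation theorem,

$$\mathcal J_g(v)=\sup_{w\in\mathbb L}\{2\langle w,Dv\rangle-E\langle w,\psi\rangle^2\}=\min\{Es(Z)^2:\ E(\psi s)=-Dv\}, \tag{A.11}$$

where the minimum of the empty set is infinite.

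*Step 1. If $g_j\to g$ in $L^1$ and $\limsup_j\mathcal J_{g_j}(v)\le\mathcal J_g(v)$ for every $v$, then $V(g_j)\to V(g)$.*

Fix $e\in\mathbb R^d$. Each $J_\lambda^{-1}$ is continuous in $g$, so $\limsup_je^\top V(g_j)e\le e^\top V(g)e$.

For the reverse inequality, let $v_\lambda=J_\lambda^{-1}e$, which tends to $v=V(g)e$. For $\lambda\le\lambda'$ we have $v_\lambda^\top J_{\lambda'}v_\lambda\le e^\top J_\lambda^{-1}e$. Letting first $\lambda$ and then $\lambda'$ tend to zero gives $\mathcal J_g(v)\le e^\top V(g)e$. Finally,

$$e^\top V(g_j)e\ge2e^\top v-\mathcal J_{g_j}(v),$$

and the lower limit of the right side is at least $e^\top V(g)e$.

In each of the next two steps, fix $v$ with $\mathcal J_g(v)<\infty$ and let $s$ attain the minimum in (A.11). By (A.2), $\dot F_v-sf$ annihilates $\psi$.

*Step 2. Smoothing.*

Let $U'$ be independent of $(C,U)$ with density $\kappa(y)\propto\exp\{-(1+|y|^2)^{1/2}\}$. Let $\kappa_\epsilon$ be the density of $\epsilon U'$, and put $g_\epsilon=g*\kappa_\epsilon$. Then $g_\epsilon\to g$ in $L^1$. Moreover, $g_\epsilon$ is smooth and positive, with $|\nabla\log g_\epsilon|\le1/\epsilon$.

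Let $\dot F_v^\epsilon$ be the analogue of $\dot F_v$ for $g_\epsilon$. Put $s_0(y)=-\operatorname{div}\{Hy\,\kappa(y)\}/\kappa(y)$, so that $s_0(U')$ is centered and square integrable. For a Schwartz function $\vartheta$, integration by parts in $U'$ gives

$$\langle\dot F_v^\epsilon,\vartheta\rangle=\langle\dot F_v,\vartheta*\kappa_\epsilon\rangle+E\{\vartheta(Z+\epsilon U')s_0(U')\}.$$

Since $\kappa$ is radial, $\psi_{a,R}*\kappa_\epsilon=\int\psi_{a-y,R}\,\kappa_\epsilon(y)\,dy$, and this integral converges in the Schwartz space. For $\vartheta=\psi_{a,R}$, the first term on the right therefore equals $E\{\vartheta(Z+\epsilon U')s(Z)\}$. Hence $E\{s(Z)+s_0(U')\mid Z+\epsilon U'\}$ is admissible in (A.11) at $g_\epsilon$.

Because $Es_0(U')=0$,

$$E\big|E\{s_0(U')\mid Z+\epsilon U'\}\big|\le\int|s_0(y)|\,\kappa(y)\,\|f(\cdot-\epsilon y)-f\|_1\,dy\longrightarrow0.$$

The squares of these conditional expectations are uniformly integrable, so they also tend to zero in mean. Conditioning does not increase the $L^2$ norm of $s(Z)$. Thus $\limsup_{\epsilon\downarrow0}\mathcal J_{g_\epsilon}(v)\le\mathcal J_g(v)$, and $V(g_\epsilon)\to V(g)$ by Step 1.

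*Step 3. Damping the tails.*

By Step 2 and a diagonal argument, we may now assume that $g$ is smooth and positive and that $\nabla\log g$ is bounded. Then $f(z)$, $g(z)$, and $g(z-m_c)$ are comparable up to constants, and $|G_c(y)|\lesssim(1+|y|)g(y)$. The last function is bounded, because $p\ge2$ and

$$r^{p-1}g(r)\lesssim\int_r^{r+1}t^{p-1}g(t)\,dt\lesssim1.$$

Hence $F=\dot F_v-sf$ lies in $L^\infty+L^2$. Lemma A.4 gives $F=\nu*h$ with $h$ radial and in $L^\infty+L^2$.

We have $\int F^2/\{(1+|z|)^2g\}<\infty$, and the weight in this integral changes by a bounded factor over bounded distances. Summing Lemma A.5 over consecutive intervals of length $L$ therefore gives

$$\int\frac{h(y)^2}{(1+|y|)^2g(y)}\,dy<\infty. \tag{A.12}$$

For $T\ge1$, put $\chi(y)=(1+|y|^2/T^2)^{-1}$, $a_T=\int\chi g$, and $g_T=\chi g/a_T$. The generator $g_T$ is positive, has a bounded logarithmic gradient, and has a finite second moment. It therefore satisfies G1–G3. As $T\to\infty$, $a_T\to1$ and $g_T\to g$ in $L^1$. Also,

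$$|\nabla\log\chi(y)|=\frac{2|y|}{T^2+|y|^2}\le\frac1T. \tag{A.13}$$

Thus $f_T=\nu*g_T$ satisfies $f_T/(\chi f)\to1$ uniformly.

Let $\dot F_v^T$ be the analogue of $\dot F_v$ for $g_T$, and put $F_T=a_T\dot F_v^T-\nu*(\chi h)$. Since $\nu*(\chi h)$ annihilates $\psi$, (A.11) gives $\mathcal J_{g_T}(v)\le\int F_T^2/(a_T^2f_T)$.

Write $y_c=z-m_c$. The product rule and the identity $\dot F_v-\nu*h=sf$ give

$$F_T(z)=(\chi sf)(z)+\sum_c\{\chi(y_c)-\chi(z)\}(G_c-\omega_ch)(y_c)-\sum_c\omega_cg(y_c)(\dot m_c+Hy_c)^\top\nabla\chi(y_c).$$

By (A.13), the two sums are bounded, uniformly in $T\ge1$, by a constant times

$$\chi(z)\,e_T(z)\Big\{g(z)+\sum_c\frac{|h(y_c)|}{1+|z|}\Big\},\qquad e_T(z)=\frac{(1+|z|)^2}{T^2+|z|^2}.$$

Here $e_T\le2$ and $e_T\to0$ pointwise. By (A.12) and dominated convergence, the square of this bound, divided by $\chi f$, has integral tending to zero. Consequently,

$$\limsup_{T\to\infty}\mathcal J_{g_T}(v)\le\lim_{T\to\infty}\int\chi s^2f=\mathcal J_g(v).$$

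Step 1 completes the proof of the lemma. ∎

We now use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 25.21). It concerns a parameter with efficient influence function $\xi_*$ relative to a tangent set that is a convex cone. For any estimator sequence and any finite collection of paths, take the lower limit of the largest risk on those paths at $t=n^{-1/2}$. The theorem states that the supremum of these lower limits over all finite collections is at least $\int\ell\,dN(0,\operatorname{var}\xi_*)$.

Fix $\delta>0$, and take the generators $g_j$ of Lemma A.7 for $g^{\rm o}$, with $\|g_j-g^{\rm o}\|_1<\delta$. The scores of the paths (A.9) through $(\eta^{\rm o},g_j)$ form a linear space. At $t=n^{-1/2}$, each path eventually lies in the neighborhood defining $\mathcal R_n(\cdot,\delta)$. By part (iii), every estimator sequence therefore satisfies

$$\liminf_n\mathcal R_n(T_n,\delta)\ge\int\ell\,dN\{0,V(g_j)\}.$$

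Apply this to estimators within $1/n$ of the infimum, and let $j\to\infty$. Since $\ell$ is bounded and continuous, the right side tends to $\int\ell\,dN(0,V)$. Together with (A.8), this proves (ii). ∎

### A.6 Proof of Theorem 3

Write $f^{\rm o}=f(\cdot\,;\eta^{\rm o},g^{\rm o})$. A kernel density estimator with bandwidth $b_n\to0$ and $nb_n^p\to\infty$ is $L^1$-consistent for every density (Devroye, 1983). Thus $\|\hat f-f^{\rm o}\|_1=o_p(1)$.

Affine changes of variable act continuously on $L^1$, so Theorems 1 and 2 give $\|f(\cdot\,;\hat\eta,g^{\rm o})-f^{\rm o}\|_1=o_p(1)$. By the definition of $\hat g$,

$$\|f(\cdot\,;\hat\eta,\hat g)-f(\cdot\,;\hat\eta,g^{\rm o})\|_1\le2\|f(\cdot\,;\hat\eta,g^{\rm o})-\hat f\|_1+1/n=o_p(1).$$

The left side equals $\|\hat\nu*(\hat g-g^{\rm o})\|_1$, where $\hat\nu$ is the measure $\nu$ at $\hat\eta$. Lemma A.4(b) gives $\|\hat g-g^{\rm o}\|_1=o_p(1)$.

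On $\{\hat k=k\}$, put $p_c=f(\cdot,c;\eta^{\rm o},g^{\rm o})$ and $\hat p_c=f(\cdot,c;\hat\eta,\hat g)$. Then $\sum_c\|\hat p_c-p_c\|_1=o_p(1)$. Since $\widehat C(x)$ maximizes $\hat p_c(x)$,

$$0\le\max_cp_c(x)-p_{\widehat C(x)}(x)\le\sum_c|\hat p_c(x)-p_c(x)|.$$

Integrating over $x$ proves the theorem. ∎
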